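# Class Imbalance Limits of the Huberized Multiclass Support Vector Machine with Few Genes and Many Classes

Claude

*Autonomous unpublished manuscript*

**Abstract** We bound the class imbalance that the huberized multiclass support vector machine (HMSVM) can withstand on a fixed set of $d$ genes, when the number $K$ of classes is large compared with $d^2$. For every balanced training set and every huberization constant $\delta<1$, oversampling one suitable class by a factor slightly above $(2-\delta)(d+1)/(2-2\delta)$ forces training errors in more than $K/(8(d+1))$ classes, whatever the tuning. When each class has a single expression profile, a factor $O(d)$ forces an error for all $\delta$, and a factor $(1+o(1))(d+1)$ does so for each fixed $\delta>1$. These bounds persist if the elastic net is replaced by any nonnegative convex penalty that vanishes at zero and is applied to each class's slope. For fixed $\delta>1$, $\log K=o(d)$ and $d^2=o(K)$, an example shows that the elastic net attains the last bound, including its constant.

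**Key words** Class imbalance, elastic net, gene selection, lower bound, support vector machine (SVM)

Li and Jia [1] introduced the HMSVM to classify tumors and select genes in one step. It combines the sum-to-zero multiclass SVM [2], the huberized hinge loss [3] and the elastic net [4]. They studied its grouping effect and its solution path, but did not ask how short its gene list can be. Linear decision functions impose no limit, since one gene can separate any number of classes. Any limit must come from the training criterion.

Criteria of this type are known to fail on some separable data. Least squares classification can mask a class [5, Section 4.2]. The closest earlier work is that of Doğan, Glasmachers and Igel [6], who exhibited low-dimensional problems on which the machine of [2] misses the proper boundaries. These examples leave open whether better features or a better penalty would succeed. Thresholds for the collapse of minority classes are known in models whose features are free variables [7, 8], but they depend on the regularization, and the collapse disappears without it [9]. Severe imbalance can also make the binary SVM inconsistent [10]. We know of no earlier bound on the number of features that holds for all feature configurations and all tunings. Such a bound faces two obstacles:

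1) The class to be oversampled must be chosen from the data alone, since the tuning may be chosen afterwards. Outlying classes may hold many scores at the corners of the loss, so the least squares formulas do not apply.

2) A matching example must stop the slope of a large class from growing with its sample size.

In this paper we first compare all decision functions with one reference function, which gives a lower bound for arbitrary data when $\delta<1$. We then treat every $\delta$ for data with one profile per class. Finally, we construct a matching example for $\delta>1$. For such data and fixed $\delta>1$, the smallest fixed gene set that can withstand $R$ duplicated samples therefore has $(1+o(1))R$ genes, provided that $\log K=o(R)$ and $R^2=o(K)$.

## 1 Problem statement

Class $l\in\{1,\dots,K\}$ has a nonempty finite list of samples in $\mathbb R^p$. Write $E_l$ for the average over this list and $\bar x_l$ for its centroid. The class has a weight $\pi_l\ge1$, and $N=\sum_l\pi_l$. For decision functions $f_k(x)=b_k+w_k\cdot x$, consider

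$$\min\ \frac1N\sum_l\pi_lE_l\sum_{k\ne l}L_\delta(f_k)+\sum_kP(w_k)\quad\text{subject to}\quad\sum_kf_k=0. \tag{1}$$

Here $\delta>0$, and $L_\delta(t)$ equals $0$ for $t<-1$, $(1+t)^2/(2\delta)$ for $-1\le t<\delta-1$, and $1+t-\delta/2$ otherwise.

The HMSVM has $P(w)=\lambda_2\|w\|_2^2+\lambda_1\|w\|_1$ with $\lambda_1,\lambda_2\ge0$. For lists of equal length and integer weights, (1) is then the criterion of [1] with every sample of class $l$ repeated $\pi_l$ times. More generally, call $P$ *admissible* if it is finite and convex with $P\ge P(0)=0$.

Gene $j$ is *selected* if some $w_{kj}\ne0$. A sample or centroid $x$ of class $l$ is *misclassified* if $f_k(x)>f_l(x)$ for some $k$. A class with a misclassified centroid contains a misclassified sample. The weight vector $\pi^{h,T}$ gives weight $T$ to class $h$ and weight $1$ to all other classes.

We use the notation

$$c=\min(1,\delta),\qquad g_k=1+f_k,\qquad \varphi(t)=\frac\delta cL_\delta(t-1),\qquad \sigma(t)=\varphi'(t)=\frac{\min(t_+,\delta)}c,$$

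where $t_\pm=\max(\pm t,0)$. Thus $\sum_kg_k=K$, $\sigma(1)=1$, $\varphi(t)=t\sigma(t)-c\sigma(t)^2/2$ and $\varphi(1)=1-c/2$. In the proofs, we multiply (1) by $N\delta/c$ and absorb this factor into $P$.

## 2 Main results

Throughout this section, $S$ is a fixed set of $d\ge1$ genes and $r=d+1$. An *$S$-function* is an affine function of the genes in $S$. Any matrix of values of $S$-functions at given points has rank at most $r$.

### 2.1 Choice of the oversampled class

The first lemma collects standard rank estimates; see [11] for this kind of argument.

**Lemma 1.** Let $M$ be a square matrix of rank at most $r$.

1) If every row has $\ell_1$ norm at most $1$, then $\operatorname{tr}M\le r$.

2) If $M=M'+M''$, then $\operatorname{tr}M\le\sqrt r\,\|M'\|_F+r\|M''\|_{\rm op}$.

**Proof.** In 1), at most $r$ eigenvalues are nonzero, and each has modulus at most $1$. In 2), write $\operatorname{tr}M=\operatorname{tr}(VM')+\operatorname{tr}(VM'')$, where $V$ is the orthogonal projection onto the range of $M$. □

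The class $h$ is chosen by repeated maximum-volume selection [12].

**Lemma 2.** There are a class $h$ and at least $K/(2r)-1$ disjoint sets of other classes, called blocks, such that

$$u(\bar x_h)^2\le\sum_{l\in B}u(\bar x_l)^2 \tag{2}$$

for every block $B$ and every $S$-function $u$. They depend only on $S$ and the centroids.

**Proof.** Put $v_l=(1,\bar x_l|_S)\in\mathbb R^r$. While more than $2r$ classes remain, remove a set $B$ of $2r$ of them that maximizes $\det\sum_{l\in B}v_lv_l^\top$, computed on the span of the remaining vectors. Let $h$ be a class that is never removed.

For a block $B$, put $A=\sum_{l\in B\cup\{h\}}v_lv_l^\top$ on that span. The $2r+1$ numbers $v_l^\top A^{-1}v_l$ sum to at most $r$. Deleting $l$ multiplies $\det A$ by $1-v_l^\top A^{-1}v_l$. By maximality, $h$ has the smallest of these numbers, which is therefore below $1/2$. The Cauchy–Schwarz inequality gives $u(\bar x_h)^2\le\frac12\sum_{l\in B\cup\{h\}}u(\bar x_l)^2$, which is (2). □

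From now on, $h$ denotes this class.

### 2.2 The reference function

We first show that a few genes cannot reduce the loss by much. We use Helly's theorem as in the proof of the centerpoint theorem [13]: finitely many convex sets in $\mathbb R^d$ have a common point if every $d+1$ of them do.

**Lemma 3.** If $K\ge r$ and the $f_k$ are $S$-functions with sum zero, then

$$\sum_l\sum_{k\ne l}\varphi(g_k(\bar x_l))\ge K(K-r)\varphi(1).$$

**Proof.** Consider the convex sets

$$C_k=\Big\{\sum_l\beta_l\,\bar x_l|_S:\ \beta\in[0,1]^K,\ \beta_k=1,\ \sum_l\beta_l=r\Big\}\subset\mathbb R^d.$$

Any $r$ of them contain the sum of the corresponding $r$ centroids. Hence all of them share a point. Let $\beta_{lk}$ be its coefficients in $C_k$.

The linear functional $f\mapsto\sum_l(1-\beta_{lk})f(\bar x_l)$ on $S$-functions does not depend on $k$. Since $\varphi\ge0$ and $\varphi(g_k)\ge\varphi(1)+f_k$, the sum in the lemma is at least

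$$\sum_{k,l}(1-\beta_{lk})\big(\varphi(1)+f_k(\bar x_l)\big)=K(K-r)\varphi(1).\qquad\square$$

The next lemma regards each $g_k$ as a leave-one-class-out version of a single fit $g_0$.

**Lemma 4.** Let $T\ge r$ and $K\ge40T^2$, and let $P$ be admissible. Suppose that a solution of (1) with weights $\pi^{h,T}$ selects only genes in $S$ and misclassifies at most $K/(8r)$ centroids. Then there is an $S$-function $g_0$ such that $\alpha=\sigma(g_0)$ and $u_k=g_k-g_0$ satisfy, for every $k$,

$$\sum_{l\ne k}\pi_lE_l[\sigma(g_k)-\alpha]=\pi_kE_k\alpha, \tag{3}$$

$$\sum_{l\ne k}\pi_lE_l[(\sigma(g_k)-\alpha)u_k]\le\pi_kE_k[\alpha u_k], \tag{4}$$

$$\sum_l\pi_lE_l\Big[(1-\alpha)\Big(1-\frac{c(1+\alpha)}2\Big)\Big]\le\Big(1-\frac c2+\frac{44T^2}K\Big)r. \tag{5}$$

**Proof.** *Step 1. The score of class $h$ is not too large.* The matrix $G_{lk}=g_k(\bar x_l)$ has row sums $K$. Put

$$\nu_l=\sum_k(G_{lk})_-,\qquad \tau_l=\frac{(G_{ll})_+}{K+2\nu_l},\qquad s_l=(K-1)\varphi(1)-\sum_{k\ne l}\varphi(G_{lk}).$$

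Row $l$ has $\ell_1$ norm $K+2\nu_l$. Normalize the rows, and replace those with a negative diagonal entry by zero. Lemma 1 then gives $\sum_l\tau_l\le r$. From $\varphi\ge0$ and $\varphi(t)\ge\varphi(1)+t-1+t_-$, we obtain

$$s_l\le K,\qquad s_l\le(G_{ll})_+-1-\nu_l. \tag{6}$$

Let $U=\{l\ne h:\tau_l\le1/4\}$. It omits at most $4r$ classes besides $h$. By (6), $s_l\le K\tau_l-\nu_l/2$ on $U$, and $s_l\le4K\tau_l$ for the other $l\ne h$. Jensen's inequality and comparison with the feasible point $f=0$ give $\sum_l\pi_ls_l\ge0$. Therefore

$$\sum_{l\in U}\nu_l\le8rK+2TK\le10TK.$$

If $l\in U$ and $\bar x_l$ is not misclassified, then $|G_{lh}|\le\max(G_{ll},\nu_l)\le K\tau_l+\nu_l$. The sum of $|G_{lh}|$ over all such $l$ is thus at most $11TK$. The number of blocks consisting only of such $l$ is at least

$$\frac K{2r}-1-4r-\frac K{8r}\ge\frac K{4r}.$$

One of these blocks has $\sum_{l\in B}|G_{lh}|\le44rT$. By (2) and (6), $s_h\le44rT-1$. Lemma 3 states that $\sum_l(\varphi(1)+s_l)\le Kr\varphi(1)$. Hence

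$$\frac1K\sum_l\pi_l(\varphi(1)+s_l)\le r\varphi(1)+\frac{44rT^2}K. \tag{7}$$

*Step 2. Construction of $g_0$.* Write $P(g)$ for the penalty on the slope of $g$. By Lagrange duality, there is a linear functional $\mu$ such that each $g_k$ minimizes

$$H_k(g)=\sum_{l\ne k}\pi_lE_l\varphi(g)+P(g)-\mu(g)$$

over all affine $g$. Define $H_0$ by the same formula with no class omitted, so that $H_0\ge H_k$.

Let $\mathcal K$ consist of the affine functions whose slope lies in the convex hull of $w_1,\dots,w_K$. These are $S$-functions, and they include the constants. Differentiating $H_1$ in the intercept shows that $0\le\mu(1)<N\delta/c$. So, uniformly over $\mathcal K$, $H_0$ is nonincreasing in the intercept when that is sufficiently negative, and increasing when it is sufficiently large. Hence $H_0$ attains its minimum on $\mathcal K$ at some $g_0$.

For $k=0,\dots,K$ and $g\in\mathcal K$, optimality gives

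$$\sum_{l\ne k}\pi_lE_l[\sigma(g_k)(g-g_k)]+P(g)-P(g_k)-\mu(g-g_k)\ge0. \tag{8}$$

Taking $g=g_k\pm1$ shows that $\sum_{l\ne k}\pi_lE_l\sigma(g_k)=\mu(1)$ for $k=0,\dots,K$, which proves (3). Adding (8) at index $k$ with $g=g_0$ to (8) at index $0$ with $g=g_k$ proves (4).

Finally, (8) at index $0$ with $g=1$ gives

$$H_0(1)-H_0(g_0)\ge\sum_l\pi_lE_l[\varphi(1)-\varphi(g_0)-\alpha(1-g_0)].$$

The right side equals the left side of (5), because $\varphi(g_0)=g_0\alpha-c\alpha^2/2$. On the other hand, $H_0(1)=N\varphi(1)-\mu(1)$, and by Jensen's inequality

$$KH_0(g_0)\ge\sum_{k=1}^KH_k(g_k)\ge\sum_l\pi_l\big((K-1)\varphi(1)-s_l\big)-K\mu(1).$$

So $H_0(1)-H_0(g_0)$ is at most the left side of (7). This proves (5). □

### 2.3 The lower bound for arbitrary data

**Theorem 1.** Take any sample lists and any set $S$ of $d$ genes, and let $h$ be the class of Lemma 2. Suppose that $0<\delta<1$, $K\ge40T^2$ and

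$$T>\frac{2-\delta+88T^2/K}{2-2\delta}\,(d+1). \tag{9}$$

Then, for every admissible penalty, every solution with weights $\pi^{h,T}$ that selects only genes in $S$ misclassifies more than $K/(8(d+1))$ centroids.

**Proof.** Suppose otherwise. Since (9) implies $T>r$, Lemma 4 applies. Here $c=\delta$ and $\sigma\le1$, so (3) with $k=h$ gives $T\le\sum_l\pi_lE_l(1-\alpha)$. The expression averaged in (5) is at least $(1-\delta)(1-\alpha)$. Thus $(1-\delta)T\le(1-\delta/2+44T^2/K)r$, contrary to (9). □

For the value $\delta=0.05$ used in [1], and $K\ge4096T^2$, condition (9) holds as soon as $T\ge1.04(d+1)$.

### 2.4 The lower bound for every huberization constant

Condition (9) degenerates as $\delta\to1$. For data with one profile per class, this degeneration can be removed.

**Theorem 2.** Let each class $l$ consist of one profile $x_l$, let $S$ and $h$ be as above, and suppose that $\eta=(T^2/K)^{1/4}\le1/8$. Suppose also that, for some $\delta>0$ and some admissible penalty, a solution with weights $\pi^{h,T}$ selects only genes in $S$ and misclassifies no profile. Then

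$$T\le130(d+1). \tag{10}$$

If $\delta\ge1+2\eta$, then

$$T\le(1+10\eta)(d+1). \tag{11}$$

**Proof.** We may assume $T\ge r$, so Lemma 4 applies. Put

$$\alpha_l=\alpha(x_l),\qquad a_l=u_l(x_l),\qquad \chi_l(v)=\sigma(g_0(x_l)+v)-\alpha_l,\qquad t_l=\chi_l(u_h(x_l)).$$

Each $\chi_l$ is nondecreasing with $\chi_l(0)=0$. Since no profile is misclassified,

$$u_k(x_l)\le a_l\quad\text{for all }k,l. \tag{12}$$

Relations (3) and (4) give

$$\sum_{l\ne h}t_l=T\alpha_h, \tag{13}$$

$$\sum_{l\ne k}u_k(x_l)\,\chi_l(u_k(x_l))\le\pi_k\alpha_ka_k. \tag{14}$$

All terms on the left of (14) are nonnegative, so $a_k\ge0$ whenever $\alpha_k>0$. The expression averaged in (5) exceeds $(1-c/2)(1-\alpha)^2$ by $(1-c)\alpha(1-\alpha)\ge0$. Therefore

$$\sum_l\pi_l(1-\alpha_l)^2\le(1+88\eta^4)r\le\tfrac54r. \tag{15}$$

*Step 1. A rank bound.* Let $I=\{l\ne h:|1-\alpha_l|\le1/2\}$. For $l\in I$, put $\hat a_l=\min(a_l,c/8)$ and $e_l=\chi_l(\hat a_l)\in[0,1/8]$. We claim that

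$$Q:=\sum_{l\in I}e_l\le18r. \tag{16}$$

This is a nonlinear counterpart of the fact that least squares leverages sum to at most $r$.

For the rest of this step, all indices range over $\{l\in I:e_l>0\}$. For these indices $c/2\le g_0(x_l)<\delta$, so $\chi_l(v)=\min(v,\delta-g_0(x_l))/c$ when $v\ge-c/2$. Hence

$$v\chi_l(v)\ \begin{cases}>c/4,&v<-c/2,\\ \ge e_lv^2/\hat a_l,&-c/2\le v\le\hat a_l,\\ \ge e_lv,&v>\hat a_l.\end{cases} \tag{17}$$

Let $v_{lk}=(\hat a_k/a_k)u_k(x_l)$. Multiplying $v$ by a factor in $(0,1]$ multiplies $v\chi_l(v)$ by at most that factor. So (14), with the diagonal term added, gives

$$\sum_lv_{lk}\chi_l(v_{lk})\le(\alpha_k+e_k)\hat a_k\le2\hat a_k\le c/4. \tag{18}$$

In particular, no $v_{lk}$ is below $-c/2$. If $v_{lk}>\hat a_l$, then (12) forces $a_l>\hat a_l$, and so $\hat a_l=c/8\ge\hat a_k$.

The matrix $W_{lk}=v_{lk}\sqrt{e_le_k/(\hat a_l\hat a_k)}$ has rank at most $r$ and diagonal entries $e_l$. Write $W=W'+W''$, where $W''$ keeps the entries with $v_{lk}>\hat a_l$ and $W'$ keeps the others. Then $W''$ is nonnegative. By (17), (18) and the inequality $\hat a_l\ge\hat a_k$ on the support of $W''$,

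$$\sum_l(W'_{lk})^2\le2e_k,\qquad \sum_l\sqrt{e_l}\,W''_{lk}\le2\sqrt{e_k}.$$

The second bound gives $\sum_{l,k}\sqrt{e_le_k}\,W''_{lk}\le2Q$. Hence the set $I'$ of indices $l$ with $\sum_kW''_{lk}\sqrt{e_k}\le4\sqrt{e_l}$ satisfies $\sum_{I'}e_l\ge Q/2$. By Schur's test with the weights $\sqrt{e_l}$, the restriction of $W''$ to $I'\times I'$ has operator norm at most $\sqrt8$. Lemma 1, applied on $I'\times I'$, yields

$$Q/2\le\sqrt{2rQ}+\sqrt8\,r,$$

which implies (16).

*Step 2. The case $\delta\le5/4$.* By (15), at most $5r$ classes $l\ne h$ lie outside $I$. Each has $t_l\le\delta/c\le5/4$.

For $l\in I$ and $v\ge0$, we have $\chi_l(v)=\min(v/c,\ \delta/c-\alpha_l)$, where $\delta/c-\alpha_l\le3/4$. Thus $t_l\le\chi_l(a_l)\le6e_l$. By (13) and (16), $T\alpha_h\le115r$.

If $T>130r$, then (15) gives $\alpha_h>0.9$, and so $T\alpha_h>117r$. This contradiction proves (10) in this case.

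*Step 3. The case $\delta\ge1+2\eta$.* Now $c=1$ and $\sigma$ is $1$-Lipschitz. Let $I_\eta=\{l\ne h:|1-\alpha_l|\le\eta\}$. For $l\in I_\eta$, we have $g_0(x_l)=\alpha_l$ and $\chi_l(v)=v$ on $[-1/2,\eta]$.

By (15), $I_\eta$ omits at most $5r/(4\eta^2)$ classes besides $h$. Since $K\ge r^2/\eta^4$, at least $K/(4r)$ blocks lie inside $I_\eta$. Summing (2) for $u=g_0-1$ over these blocks gives $(g_0(x_h)-1)^2\le5r^2/K\le5\eta^4$. In particular, $|\alpha_h-1|\le\eta$.

On each of these blocks, the vector $v=(u_h(x_l))_{l\in B}$ has $\|v\|_2\ge a_h$ by (2). Hence

$$\sum_{l\in B}v_l\chi_l(v_l)\ge\sum_{l\in B}\min(v_l^2,\eta|v_l|)\ge\min(\|v\|_2^2,\eta\|v\|_2)\ge a_h\min(a_h,\eta).$$

Now (14) with $k=h$ gives $\min(a_h,\eta)\le5rT/K<\eta$, so $a_h\le5rT/K$. Since $t_l^2\le t_lu_h(x_l)$, a second use of (14) gives

$$\sum_{l\ne h}t_l^2\le T\alpha_ha_h\le6r\eta^4. \tag{19}$$

Let $Y=\{l\in I_\eta:a_l\le\eta\}$. Each $l\in I_\eta\setminus Y$ has $e_l\ge\eta$. By (16), the number of classes $l\ne h$ outside $Y$ is at most $5r/(4\eta^2)+18r/\eta\le4r/\eta^2$. By (19) and the Cauchy–Schwarz inequality, they contribute at most $5\eta r$ to the sum in (13).

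For $k,l\in Y$, we have $u_k(x_l)\le\eta$ by (12). Also $u_k(x_l)\ge-1/2$, since otherwise one term of (14) would exceed $1/4>\alpha_ka_k$. Thus (14) gives

$$\sum_{l\in Y}u_k(x_l)^2\le(\alpha_k+a_k)a_k\le(1+2\eta)a_k.$$

Lemma 1 with $M''=0$ now yields $\sum_Ya_l\le(1+2\eta)r$. Since $t_l\le a_l$ on $Y$, (13) gives $(1-\eta)T\le(1+7\eta)r$. This implies (11), and hence (10).

The two cases cover every $\delta>0$, because $1+2\eta\le5/4$. □

Both theorems allow any number $p$ of candidate genes. Suppose that each class in turn is oversampled $T$ times, and that the machine is tuned separately on each of these $K$ training sets so as to make no error. The theorems then bound from below the size of the union of the $K$ gene lists.

## 3 An example on Hadamard data

We now show that the constant $1$ in (11) is optimal, and that the elastic net attains it with one fixed tuning. A Hadamard order is the order of a square $\pm1$ matrix with orthogonal rows.

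**Theorem 3.** Fix $\delta>1$ and $0<\zeta<1/3$. Let $K\to\infty$, and let $d$ be a Hadamard order with $\log K=o(d)$ and $d^2=o(K)$. For all large $K$ there are profiles $x_1,\dots,x_K\in\mathbb R^d$ with the following property. Whenever $\pi_l\ge1$ and

$$\sum_l(\pi_l-1)\le(1-3\zeta)d, \tag{20}$$

the HMSVM with $\lambda_1=\zeta/(2\delta d)$ and $\lambda_2=1/(\delta K)$ has a unique solution, and $f_l(x_l)>f_k(x_l)$ for all $k\ne l$. If any number of genes with values in $[-1,1]$ are appended, none of them is selected and the solution is unchanged.

**Proof.** All $O$ and $o$ terms are uniform in the weights and indices. For vectors they refer to the maximum norm.

*Step 1. The profiles.* Let $n=K-1$. Take a Hadamard matrix with first row $\mathbf 1$, and list its other rows, each followed by its negative. Repeat this list, permuting the coordinates independently and uniformly at random in each round. Let $z_1,\dots,z_n$ be the first $n$ vectors. Then $\mathbf 1\cdot z_k=0$, so $\mathcal A_k=\{j:z_{kj}=1\}$ has $d/2$ elements.

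Distinct vectors in one round have nonpositive inner products. For different rounds, $z_k\cdot z_l=2\sum_{j\in\mathcal A_k}z_{lj}$. Hoeffding's inequality for sampling without replacement [14] gives $\Pr(z_k\cdot z_l>t)\le e^{-t^2/(4d)}$. By a union bound, we can fix the permutations so that

$$z_k\cdot z_l\le3\sqrt{d\ln K}=o(d)\qquad(k\ne l). \tag{21}$$

Set $x_l=z_l$ for $l\le n$, and $x_K=-\Lambda\mathbf 1$ with $\Lambda=n/((1-\zeta)d)$. Put

$$N'=\sum_{l\le n}\pi_l,\qquad m=\sum_{l\le n}\pi_lz_l,\qquad C=\sum_{l\le n}\pi_lz_lz_l^\top,\qquad \Pi=I_d-\mathbf 1\mathbf 1^\top/d.$$

A complete round with unit weights contributes $0$ to $m$ and $2d\Pi$ to $C$. The last round and the excess weights have total weight $O(d)$. Hence

$$m=O(d),\qquad m\cdot\mathbf 1=0,\qquad C\mathbf 1=0,\qquad \|C/n-\Pi\|_{\infty\to\infty}=o(1). \tag{22}$$

These estimates hold in particular for unit weights.

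After scaling, the penalty is $\frac\lambda2\|w\|_2^2+\kappa\|w\|_1$, where $\lambda=2N/K=O(1)$ and $\kappa=N\zeta/(2d)$. Note that $d=o(\kappa)$ and $d=o(\Lambda)$. Define

$$\theta=2\kappa/\Lambda=\zeta(1-\zeta)+o(1),\qquad \gamma=(1-\zeta)(1-\theta/\pi_K).$$

For large $K$, we have $1-2\zeta\le\gamma\le1-\zeta$.

*Step 2. A candidate solution.* Modify the problem as follows:

- replace $\varphi(t)$ by $t^2/2$;
- for $k\le n$, require $w_k$ to vanish outside $\mathcal A_k$, and replace $\|w_k\|_1$ by $\mathbf 1\cdot w_k$;
- replace $\|w_K\|_1$ by $-\mathbf 1\cdot w_K$.

The resulting quadratic problem is strictly convex and has a unique solution. For $k\le n$, put $y_k=\pi_kg_k(z_k)$ and $q_k=\pi_Kg_k(x_K)$. The stationarity conditions are

$$N'(b_k-b_K)+m\cdot(w_k-w_K)=y_k-q_k \tag{23}$$

and the vanishing on $\mathcal A_k$ of

$$\Gamma_k=(b_k-b_K)m+(C+\lambda I_d)(w_k-w_K)-y_kz_k+(2\kappa-\Lambda q_k)\mathbf 1.$$

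Write $nw_k=\gamma(\mathbf 1+z_k)+\xi_k$ for $k\le n$, so that $\xi_k$ vanishes outside $\mathcal A_k$. Put $v=n\Pi w_K$ and

$$Z=1+\|v\|_\infty+\max_{k\le n}\|\xi_k\|_\infty+\frac nd\max_{k\le K}|b_k|.$$

We show that $Z=O(1)$. By definition, $f_k(z_l)=O(dZ/n)$ for $k\le K$ and $l\le n$, so $y_k=\pi_k+o(Z)$. The sum-to-zero constraint gives $w_K=O(Z)$. By (22),

$$\Gamma_k=(\gamma-\pi_k)z_k+\xi_k-v+\rho_k\mathbf 1+o(Z) \tag{24}$$

for a scalar $\rho_k=2\kappa-\Lambda q_k+O(Z)$. Since $\Gamma_k$ vanishes on $\mathcal A_k$, we have $\rho_k=O(dZ)$, and hence $q_k=\theta+o(Z)$.

Equation (23) now reads $N'(b_k-b_K)=\pi_k-\theta+o(Z)$. Averaging over $k\le n$ and using $\sum_kb_k=0$ gives

$$N'b_K=\theta-1+o(Z),\qquad N'b_k=\pi_k-1+o(Z)\quad(k\le n). \tag{25}$$

The definition of $q_k$ states that

$$\frac{q_k}{\pi_K}=1+b_k-\frac{\gamma+\mathbf 1\cdot\xi_k/d}{1-\zeta}.$$

By the choice of $\gamma$, it follows that $\mathbf 1\cdot\xi_k/d=o(Z)$. The mean of $v$ over $\mathcal A_k$ is $z_k\cdot v/d$. Subtracting from (24) its mean over $\mathcal A_k$ therefore gives, for all $j$,

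$$\xi_{kj}=\tfrac12(1+z_{kj})(v_j-z_k\cdot v/d)+o(Z). \tag{26}$$

Let $\bar\xi$ and $\bar z$ denote averages over $k\le n$. By (26) and (22) for unit weights, $\bar\xi=v/2+o(Z)$. The sum-to-zero constraint reads $w_K=-(\gamma\mathbf 1+\gamma\bar z+\bar\xi)$. Applying $\Pi$ gives $v/n=-v/2+o(Z)$. So $v=o(Z)$, and then $\xi_k=o(Z)$ by (26).

Together with (25), this gives $Z\le2+o(Z)$, so $Z=O(1)$. Consequently, for $k\le n$,

$$nw_k=\gamma(\mathbf 1+z_k)+o(1),\qquad w_K=-\gamma\mathbf 1+o(1),\qquad v=o(1),\qquad q_k=\theta+o(1). \tag{27}$$

*Step 3. The candidate solves the HMSVM.* We have $g_k(z_l)=1+o(1)$ for $k\le K$, $l\le n$, and $g_k(x_K)=q_k/\pi_K\in(0,1)$ for $k\le n$. So every loss term lies strictly inside the quadratic region of $\varphi$. By (27), $w_k$ is positive on $\mathcal A_k$ and $w_K$ is negative.

Evaluating (24) on $\mathcal A_k$ gives $\rho_k=\pi_k-\gamma+o(1)$. Hence, for $j\notin\mathcal A_k$,

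$$\Gamma_{kj}=2(\pi_k-\gamma)+o(1)\in(0,2\kappa).$$

Thus $\mathbf 1-\Gamma_k/\kappa$ is a subgradient of $\|\cdot\|_1$ at $w_k$, and $-\mathbf 1$ is one at $w_K$. With these choices, the subgradient of the objective is the same for all classes. This is the optimality condition for (1).

The ridge term makes the slopes unique. The loss is strictly convex in the intercepts near this solution, so they are unique as well.

For an appended gene $j$, the derivative of the loss in $w_{kj}$ is $\sum_{l\le n}\pi_lx_{lj}+O(d)$ for every $k\le K$. The first term is common to all classes, and $d=o(\kappa)$. So zero coefficients satisfy the optimality condition for that gene.

*Step 4. Classification.* For distinct $k,l\le n$, relations (20), (21), (25) and (27) give

$$nf_l(z_l)\ge(1-2\zeta-o(1))d,\qquad nf_k(z_l)\le(1-3\zeta+o(1))d,\qquad nf_K(z_l)=o(d).$$

At $x_K$, all $f_k$ with $k\le n$ are negative, so $f_K(x_K)$ is positive. Every profile therefore receives its strictly largest score from its own class. □

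Formula (27) explains the example. The outlying class fixes the sum of the coefficients of each other class, and the $\ell_1$ term keeps those coefficients nonnegative. To leading order, the weight $\pi_k$ of a class $k\le n$ then affects only its intercept.

Let $D_\delta(K,R)$ be the least size of a gene set $S$, over all $p$ and all profiles $x_1,\dots,x_K\in\mathbb R^p$, with the following property. However one adds at most $R$ correctly labelled duplicates to these $K$ samples, some $\lambda_1,\lambda_2\ge0$ give an HMSVM solution that selects only genes in $S$ and misclassifies no sample.

**Corollary 1.** Fix $\delta>1$. If $K\to\infty$ and the integer $R$ satisfies $\log K=o(R)$ and $R^2=o(K)$, then

$$D_\delta(K,R)=(1+o(1))R.$$

The same formula holds if all admissible penalties are allowed.

**Proof.** The lower bound is (11) with $T=R+1$, since $\eta\to0$.

For the upper bound, Kronecker products show that every number $2^a12^b$ is a Hadamard order. The ratio of consecutive numbers of this form tends to $1$, because $\log_212$ is irrational. Apply Theorem 3 with the least such $d\ge R/(1-3\zeta)$, and then let $\zeta\to0$. □

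## 4 Conclusions

When the number of classes is large compared with the square of the imbalance, a fixed gene set for the HMSVM must grow at least linearly with that imbalance. We proved this for arbitrary data when $\delta<1$ is fixed, and for one profile per class uniformly in $\delta$. For fixed $\delta>1$, in the range of Corollary 1, the price is asymptotically one gene per duplicated sample. In that setting, no admissible penalty improves on the elastic net of [1] to first order.

The results concern the criterion of [1], which weights all samples equally. Reweighting by inverse class size would undo the replication studied here. The bounds also do not apply to problems with few classes, such as the leukemia data of [1]. Three questions remain open: whether the linear bound is attained for $\delta\le1$, what happens when $K$ lies between $d+2$ and a constant multiple of $d^2$, and how short each gene list can be if the list may change with the class sizes.
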